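\documentclass[a4paper,runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand*{\OA}{\ensuremath{\mathrm{OA}}}
\newcommand*{\scrit}{s_{\mathrm{cr}}}
\newcommand*{\sprof}{s_{j,\mathrm{p}}}
\newcommand*{\dmax}{\delta_{\max}}
\newcommand*{\Esleep}[1]{E^{#1}_{\mathrm{sleep}}}
\newcommand*{\Eidle}[1]{E^{#1}_{\mathrm{idle}}}
\newcommand*{\Ework}[1]{E^{#1}_{\mathrm{work}}}
\newcommand*{\Esys}[1]{E^{#1}_{\mathrm{sys}}}
\newcommand*{\Vrej}[1]{V^{#1}_{\mathrm{rej}}}
\DeclareMathOperator{\cost}{cost}

\title{Speed Scaling \& Sleeping for Profit:\\A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Speed Scaling \& Sleeping for Profit}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We revisit online deadline scheduling on one processor with power function
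$P(s)=s^\alpha+\beta$, $\alpha\geq2$, and a sleep state, where the cost is energy
plus the value of rejected jobs. Cord-Landwehr, Kling, and Mallmann-Trenn (2012)
stated a bound on the competitive ratio of a natural scheduler in terms of the
maximum value density of low-value jobs.

Their theorem needs one correction. The scheduler compares the value of a new job
with the cost of the current idle interval. If this means the cost incurred so far,
as in their pseudocode, we show that the theorem is false. If it means the planned
cost of the whole interval, which is what their analysis needs, the theorem holds.
For this corrected scheduler we give a short, self-contained proof that covers all
parameter values and yields a smaller bound. It uses neither a potential function
nor a convex program. Each job receives one charge, which is paid from its value or
from the time an optimal schedule spends on it.
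\end{abstract}

\section{Introduction}
A computing system can lower its energy bill in three ways: it can run more slowly,
switch itself off, or turn down work that is not worth the electricity. These
options interact. Running slowly keeps the processor awake, sleeping makes the next
job more expensive, and a job that is unprofitable on its own may be cheap in the
company of others. An online scheduler has to weigh all three without knowing which
jobs will come.

Cord-Landwehr, Kling, and Mallmann-Trenn~\cite{CKM} introduced a model with all
three options and proposed a scheduler $A$ for it. The processor draws power
$P(s)=s^\alpha+\beta$ at speed $s$ and pays $\gamma$ to wake up. The scheduler has
two parameters $c_1,c_2>0$. Their main result~\cite[Theorem~2]{CKM} states that, for
$\alpha\geq2$ and any $b\geq1/c_2$, its competitive ratio is at most
\begin{equation}\label{eq:old}
\max\bigl(c_2^{\alpha-1}\alpha^2,\alpha^\alpha\bigr)(1+\mu)
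+\max\bigl(2+\eta,\,1+4/c_1\bigr),
\end{equation}
where
\begin{equation}\label{eq:param}
\mu:=\frac{b^{\alpha-1}}{(c_2b-1)^\alpha},\qquad
\theta:=\dmax\frac{\scrit}{P(\scrit)},\qquad
\eta:=\max(\theta,b^{\alpha-1}).
\end{equation}
Here $\scrit$ is the speed that minimizes energy per unit of work, and $\dmax$ is
the largest ratio of value to work among jobs of value less than $c_1\gamma$. This
theorem is our subject.

\subsubsection{History \& Related Work.}
Speed scaling with deadlines goes back to Yao, Demers, and Shenker~\cite{YDS}, who
proposed the online algorithm Optimal Available (\OA). Bansal, Kimbrel, and
Pruhs~\cite{BKP} determined its competitive ratio, $\alpha^\alpha$, by means of a
potential function. Irani, Shukla, and Gupta~\cite{ISG} added a sleep state to the
model, and Han et al.~\cite{Han} reached the ratio $\alpha^\alpha+2$ in that setting.
Chan, Lam, and Li~\cite{CLL} added job values instead and obtained
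$\alpha^\alpha+2e\alpha$. Scheduler $A$ combines the last two algorithms, and its
analysis in~\cite{CKM} extends the potential function argument. We know of no other
analysis of $A$.

For special cases of the model, duality offers an alternative. Gupta, Krishnaswamy,
and Pruhs~\cite{GKP} gave a short dual analysis of a greedy relative of \OA. Kling
and Pietrzyk~\cite{KP} extended it to job values and obtained the ratio
$\alpha^\alpha$ without a sleep state. Nguyen~\cite{N14} used Lagrangian duality to
treat job values and, separately, a sleep state. None of these results covers values
and sleeping together.

\subsubsection{Our Contribution.}
We first show that bound~\eqref{eq:old} is false for $A$ as specified by the
pseudocode of~\cite{CKM}, whenever $\beta,\gamma>0$ (Theorem~\ref{thm:lower}). One
rejection rule looks at the idle energy spent so far, whereas the analysis relies on
the energy of the entire idle interval. We correct this one quantity and leave the
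rest of $A$ unchanged. For the corrected scheduler we prove~\eqref{eq:old} for all
parameter values, in a sharper form (Theorem~\ref{thm:main}). Suitable parameters
give the ratio $\max(\alpha^\alpha,\theta+2)$, where~\cite{CKM} states
$\alpha^\alpha+2e\alpha+\theta$ for its own choice.

The simplification lies in treating working energy and rejected value together. We
charge each job its marginal energy if $A$ accepts it, and its value otherwise. If
an optimal schedule runs the job, we compare the charge with just two numbers, the
average speeds of the two schedules during that run. This replaces the potential
function, its running and arrival conditions, and the continuous splitting and
merging of critical intervals. It also removes the need to track which piece of
accepted work pays for which rejected job. All properties of \OA{} that we use are
proved below.

Several ingredients are borrowed. Bounding a greedy algorithm by its marginal costs
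is familiar from load balancing~\cite{AAG}. Up to scaling, these costs are the dual
variables of~\cite{GKP,KP}, and our use of Young's inequality resembles the
smoothness arguments of~\cite{N17}. Here we apply the idea directly to $A$, so no
program has to be set up and no dual function evaluated. The threshold $b$ in
Lemma~\ref{lem:charge} comes from~\cite{CLL,CKM}, and Lemma~\ref{lem:sleep}
streamlines the idle-time argument of~\cite{CKM}.

\section{Model \& Preliminaries}\label{sec:model}
Fix $\alpha\geq2$ and $\beta,\gamma\geq0$. An instance is a finite set of preemptable
jobs. Job $j$ becomes known at its release time $r_j$ and has a deadline $d_j>r_j$,
work $w_j>0$, and a value $v_j\geq0$. Its \emph{value density} is
$\delta_j:=v_j/w_j$, and its \emph{profitable speed} is
$\sprof:=\delta_j^{1/(\alpha-1)}$. The processor starts asleep. When awake, it either
works on one job at some speed $s>0$ or idles at speed $0$, drawing power $P(s)$ in
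both cases. A schedule $S$ has
\[
\cost(S):=\Esleep{S}+\Eidle{S}+\Ework{S}+\Vrej{S}.
\]
The four terms are $\gamma$ times the number of wake-ups, the energy used while
idling, the energy used while working, and the value of the jobs not finished within
$[r_j,d_j)$. We write $\Esys{S}$ for $\beta$ times the total time $S$ is awake. An
algorithm is $c$-competitive on a class of instances if its cost on each of them is
at most $c$ times the optimum.

The \emph{critical speed} is given by $(\alpha-1)\scrit^\alpha=\beta$. For $\beta>0$
it minimizes $P(s)/s$, so
\begin{equation}\label{eq:theta}
\dmax\,s\leq\theta P(s)\qquad\text{for all }s>0.
\end{equation}
We set $\dmax=0$ if no job has value less than $c_1\gamma$. For $\beta=0$ we read
$\theta$ as $0$ if $\dmax=0$ and as $\infty$ otherwise. There is nothing to prove
when $\theta$ or $\mu$ is infinite, so we assume $\theta<\infty$ and $b>1/c_2$.

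\subsubsection{Optimal Available \& Its Plans.}
At time $t$, let $W(d)$ be the pending accepted work with deadline at most $d$, and
let $M$ be the least concave majorant of $W$ on $[t,\infty)$. The \emph{plan} of
\OA{} is the right derivative $p$ of $M$. This is the usual definition in geometric
form: $p$ is a non-increasing step function whose steps are the critical intervals,
and $M$ agrees with $W$ at $t$ and at each corner. The integral of $p$ is the total
pending work, and the speed planned for the present is
\[
\rho_t:=p(t)=\max_{d>t}\frac{W(d)}{d-t}.
\]
Jobs are planned in earliest deadline first (EDF) order, so a job with deadline $d$
is planned at speed $p(d^-)$, the left limit of $p$ at $d$.

\begin{lemma}[Arrival]\label{lem:arrival}
Let $p$ and $q$ be the plans at time $r_j$ without and with job $j$, and let
$s_j:=q(d_j^-)$. Then
\begin{enumerate}[(a)]
\item $q\geq s_j$ on $[r_j,d_j)$ and $\int(q-p)=w_j$;
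\item $p\leq q$, with equality wherever $q>s_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate. For $z>0$ we have $\{p>z\}=[r_j,\tau)$, where $\tau$ is the
earliest maximizer of $M(d)-zd$. As $\tau$ is $r_j$ or a corner, it is also the
earliest maximizer of $W(d)-zd$. Adding $j$ raises the latter function by $w_j$ on
$[d_j,\infty)$ and leaves it unchanged elsewhere. Hence $\tau$ either stays in place
or moves right to a point of $[d_j,\infty)$. This gives $p\leq q$. For $z\geq s_j$
the interval $\{q>z\}$ ends before $d_j$, so $\tau$ stays in place and
$\{p>z\}=\{q>z\}$. This gives the claimed equality.
\qed
\end{proof}

\subsubsection{The Scheduler.}
We recall $A$ from~\cite{CKM} and denote its speed by $s_A$. While working, $A$ runs
EDF at speed $\max(\rho_t,\scrit)$ until nothing is pending. Then a \emph{pause}
begins: $A$ idles, and it falls asleep once it has spent idle energy $\gamma$ in this
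pause. It resumes as soon as work is pending and $\rho_t\geq\scrit$.\footnote{The
condition in~\cite{CKM} is $\rho_t>\scrit$. It describes the same instant, because
$\rho_t$ strictly increases while pending work waits.} The initial sleep counts as a
pause starting at $-\infty$. Simultaneous events are handled one after another.

An arriving job $j$ is accepted unless one of the following holds:
\[
\text{(R1)}\ \ \delta_j<\frac{\scrit^{\alpha-1}}{\alpha c_2^{\alpha-1}},\qquad
\text{(R2)}\ \ v_j<c_1x_j,\qquad
\text{(R3)}\ \ s_j>c_2\sprof.
\]
The \emph{idle cost} $x_j\in[0,\gamma]$ is $0$ if $A$ is working and $\gamma$ if $A$
is asleep. If $A$ is idle, it is $\beta$ times the length of the current idle
interval. The next two sections treat the two meanings of this length. The following
lemma holds for both.

\begin{lemma}[Execution]\label{lem:exec}
Let $p$ be the plan at time $t$.
\begin{enumerate}[(a)]
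\item If no further job is accepted, $A$ finishes all pending jobs in time, and work
planned at speed $s$ is run at speed $\max(s,\scrit)$.
\item If $p(u)$ is positive and at least $\scrit$, then, whatever arrives later, $A$
works throughout $[t,u]$ and $s_A(u)\geq p(u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
As long as $p\geq\scrit$, the scheduler follows $p$. This leaves the rest of the plan
unchanged: by time $t'$ it has only replaced $W$ by $\max(W-M(t'),0)$ and $M$ by
$M-M(t')$. Once the planned speed is below $\scrit$, the pending work due by any time
$d$ is at most $\scrit$ times the time left until $d$. Running EDF at speed $\scrit$
preserves these inequalities, and a pause ends before one of them is violated. So the
remaining work is done in time at speed exactly $\scrit$, which proves (a).

In (b) we have $p\geq p(u)$ on $[t,u]$. Thus $A$ follows $p$ until time $u$ or until
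the next acceptance, which by Lemma~\ref{lem:arrival} can only raise the plan. The
claim follows by induction on the number of later acceptances.
\qed
\end{proof}

\section{Lower Bound for the Elapsed Idle Cost}
In Listing~1 of~\cite{CKM}, the idle cost is the same running counter that sends the
processor to sleep. It therefore measures the part of the idle interval that has
\emph{elapsed} at time $r_j$. But then a very cheap job can slip in at the start of a
pause and force a wake-up much later.

\begin{theorem}\label{thm:lower}
Let $\beta,\gamma,c_1,c_2>0$. With the elapsed idle cost, the competitive ratio of
$A$ is unbounded, even if all jobs have the fixed value density
$\delta:=(\scrit/c_2)^{\alpha-1}$. In particular, bound~\eqref{eq:old} fails.
\end{theorem}
\begin{proof}
Let $n\geq2$. Job $0$ has $r_0=0$ and $v_0=c_1\gamma$. For $j=1,\dots,n$, let
$r_j=d_{j-1}+\gamma/(n\beta)$ and $v_j=c_1\gamma/n$. All jobs have $w_j=v_j/\delta$
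and $d_j=r_j+\gamma/\beta+w_j/\scrit$.

We claim that $A$ accepts each job $j$ and finishes it exactly at $d_j$. By
induction, nothing is pending at $r_j$, and the idle cost is $\gamma$ for $j=0$ and
$\gamma/n$ otherwise. So (R2) does not apply. Neither does (R1), by the choice of
$\delta$, nor (R3), since $s_j<\scrit=c_2\sprof$. Having accepted $j$, the scheduler
waits until $r_j+\gamma/\beta$, by which time it is asleep. It then wakes up and runs
$j$ at speed $\scrit$ until $d_j$.

Each job thus causes one wake-up and is followed by idle energy $\gamma$, so
$\cost(A)\geq2(n+1)\gamma$. Rejecting all jobs costs $2c_1\gamma$.
\qed
\end{proof}

The step of~\cite{CKM} that breaks is in the proof of Lemma~1 there. It uses
$v_j\geq c_1\beta|X|$ for the first job $j$ run after an idle interval $X$, but the
elapsed idle cost accounts only for the part of $X$ before $r_j$.

\section{Corrected Algorithm \& Analysis}
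From now on $A$ uses the \emph{planned} idle cost. Suppose $j$ arrives while $A$ is
idle. Let $t_0$ be the start of the pause, and let $t_1$ be the time at which $A$
would resume if it accepted $j$ and no further job. We set
\[
x_j:=\min\bigl(\gamma,\ \beta(t_1-t_0)\bigr).
\]
This is $\beta$ times the full length of the current idle interval as foreseen at
$r_j$. It can be computed online from the idle timer, the pending work, and $j$.

For a pause $G$, let $x(G)\leq\gamma$ be the idle energy that $A$ spends in $G$,
except that $x(G):=\gamma$ for the initial pause. Further acceptances can only
shorten a pause, so (R2) now guarantees
\begin{equation}\label{eq:star}
v_j\geq c_1x(G)\qquad\text{for every job $j$ accepted during a pause $G$.}
\end{equation}
The analysis uses nothing about the idle cost beyond~\eqref{eq:star} and
$x_j\leq\gamma$.

\subsection{Bounding the Portions of the Cost}
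Let $O$ be an optimal schedule. We may assume that it works only on jobs that it
finishes, and only within their windows. Lemma~\ref{lem:sleep} deals with the pauses
of $A$. Lemma~\ref{lem:work} distributes its working energy over the accepted jobs,
and Lemma~\ref{lem:charge} pays for all jobs, accepted or not.

\begin{lemma}[Sleep and Idle Energy]\label{lem:sleep}
$\Esleep{A}+\Eidle{A}\leq4\Esleep{O}+2\Esys{O}+\frac{2}{c_1}\Vrej{O}$.
\end{lemma}
\begin{proof}
Let $G_0,\dots,G_m$ be the pauses of $A$. If $m=0$, the left side is zero. Otherwise
$G_0$ and $G_m$ together cost at most $2\gamma=2x(G_0)$. Any other pause $G_i$ costs
at most $2x(G_i)$, since it ends with a wake-up only if $x(G_i)=\gamma$. So the left
side is at most $2\sum_{i<m}x(G_i)$.

For $i<m$, let \emph{phase} $i$ consist of $G_i$ and the working period after it. Let
$j$ be a pending job of earliest deadline at the moment $A$ resumes. It was accepted
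during $G_i$. The plan at that moment is constant up to $d_j$, positive, and at least
$\scrit$, so $A$ works until $d_j$ by Lemma~\ref{lem:exec}(b). Hence $[r_j,d_j)$ lies
within the phase. There are three possibilities:
\begin{itemize}
\item $O$ sleeps throughout the phase. Then it rejects $j$, and
$x(G_i)\leq v_j/c_1$ by~\eqref{eq:star}.
\item $O$ is awake throughout the phase. Then $i>0$, and the phase contributes at
least $\beta|G_i|\geq x(G_i)$ to $\Esys{O}$.
\item $O$ wakes up or falls asleep in the phase. There are at most two such phases
per wake-up of $O$, and each has $x(G_i)\leq\gamma$.
\end{itemize}
The phases are disjoint, so
$\sum_{i<m}x(G_i)\leq\Vrej{O}/c_1+\Esys{O}+2\Esleep{O}$.
\qed
\end{proof}

Next we define two functions of time and a price per unit of work for each job:
\[
\sigma:=\max(s_A,\scrit),\qquad
h:=(\alpha-1)\sigma^\alpha-\beta\geq0,\qquad
\lambda_j:=\max\bigl(\alpha\scrit^{\alpha-1},\,\alpha^2s_j^{\alpha-1}\bigr).
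\]
The prices cover the working energy and leave the surplus $\int h$.

\begin{lemma}[Working Energy]\label{lem:work}
$\Ework{A}+\int h\leq\sum_{j\text{ accepted}}\lambda_jw_j$.
\end{lemma}
\begin{proof}
We have $P(s_A)+h=\alpha s_A^\alpha$ while $A$ works and $h=0$ otherwise. So the left
side equals $\alpha\int s_A^\alpha$. At any moment, consider the value this quantity
would take if no further job were accepted. It is zero initially and changes only
when a job is accepted. By Lemma~\ref{lem:exec}(a), pending work with plan $p$
contributes $\int g(p)$ to it, where $g(s):=\alpha s\max(s,\scrit)^{\alpha-1}$.

Let the acceptance of $j$ change the plan from $p$ to $q$. By
Lemma~\ref{lem:arrival}, we have $p<q\leq s_j$ wherever the two differ. The slope of
$g$ on $[0,s_j]$ is at most $\lambda_j$. The increase is therefore
$\int\bigl(g(q)-g(p)\bigr)\leq\lambda_j\int(q-p)=\lambda_jw_j$.
\qed
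\end{proof}

\subsubsection{Paying for the Jobs.}
With $\mu$ and $\theta$ as in~\eqref{eq:param}, let
\begin{equation}\label{eq:const}
\kappa:=\max\Bigl(1,\frac{\mu}{\alpha-1}\Bigr),\qquad
K:=\max\bigl(\kappa\alpha^\alpha,\,b^{\alpha-1},\,\theta+2\bigr),\qquad
L:=\max\bigl(1,\,\kappa c_2^{\alpha-1}\alpha^2\bigr).
\end{equation}
The \emph{charge} of job $j$ is $y_j:=\kappa\lambda_jw_j$ if $A$ accepts it and
$y_j:=v_j$ otherwise. If $O$ finishes $j$, let $I_j\subseteq[r_j,d_j)$ be the set of
times at which it runs $j$, and let $\Ework{O}(j)$ be the energy it uses then.

\begin{lemma}[Charges]\label{lem:charge}
Every job satisfies $y_j\leq Lv_j$. Every job finished by $O$ satisfies
\begin{equation}\label{eq:charge}
y_j+2\beta|I_j|\leq\kappa\int_{I_j}h+K\Ework{O}(j).
\end{equation}
\end{lemma}
\begin{proof}
A job escapes both (R1) and (R3) exactly if
$\lambda_j\leq c_2^{\alpha-1}\alpha^2\delta_j$. This gives the first claim.

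For the second, let $\ell:=|I_j|$ and $s:=w_j/\ell$, and let $a\geq\scrit$ be the
average of $\sigma$ over $I_j$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\Ework{O}(j)\geq\ell\,(s^\alpha+\beta)\qquad\text{and}\qquad
\int_{I_j}h\geq\ell\,\bigl((\alpha-1)a^\alpha-\beta\bigr).
\end{equation}
Let $p$ and $q$ be as in Lemma~\ref{lem:arrival}. Lemma~\ref{lem:exec}(b) shows that
$\sigma$ dominates every plan that $A$ ever holds. So on $I_j$ we have
$\sigma\geq p$, and also $\sigma\geq q$ if $j$ is accepted.
\begin{description}
\item[Case 1:] $j$ is accepted.\\
Then $a\geq\max(s_j,\scrit)$, so $\lambda_j\leq\alpha^2a^{\alpha-1}$. Young's
inequality gives
\[
y_j/\ell\leq\kappa\cdot\alpha a^{\alpha-1}(\alpha s)
\leq\kappa(\alpha-1)a^\alpha+\kappa\alpha^\alpha s^\alpha.
\]
\item[Case 2:] $j$ is rejected by (R1) or (R3).\\
Then $c_2\sprof<\max(s_j,\scrit)$. Lemma~\ref{lem:arrival} yields
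$a\ell\geq\int_{I_j}p\geq s_j\ell-w_j$, that is, $s_j\leq a+s$. Hence
$c_2\sprof<a+s$. Now consider $y_j/\ell=\sprof^{\alpha-1}s$. If $\sprof\leq bs$, it
is at most $b^{\alpha-1}s^\alpha$. Otherwise $s<\sprof/b$ and
$(c_2-1/b)\sprof<a$, so
\[
y_j/\ell\leq\sprof^\alpha/b\leq\mu a^\alpha\leq\kappa(\alpha-1)a^\alpha.
\]
\item[Case 3:] $j$ is rejected by (R2).\\
Then $v_j<c_1\gamma$, so $y_j\leq\dmax s\ell\leq\theta\ell P(s)$
by~\eqref{eq:theta}. Thus $y_j+2\beta\ell\leq(\theta+2)\Ework{O}(j)$, which
implies~\eqref{eq:charge} because $h\geq0$.
\end{description}
In Cases 1 and 2 we found $y_j/\ell\leq\kappa(\alpha-1)a^\alpha+Ks^\alpha$. Since
$\kappa+2\leq\kappa\alpha^\alpha\leq K$, it follows that
\[
y_j/\ell+2\beta\leq\kappa\bigl((\alpha-1)a^\alpha-\beta\bigr)+K(s^\alpha+\beta),
\]
and~\eqref{eq:jensen} turns this into~\eqref{eq:charge}.
\qed
\end{proof}

\subsection{Putting the Bounds Together}
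\begin{theorem}\label{thm:main}
Let $\alpha\geq2$, $\beta,\gamma\geq0$, $c_1,c_2>0$, and $b\geq1/c_2$. Let $\dmax$ be
the largest value density among jobs of value less than $c_1\gamma$, and let $K$ and
$L$ be as in~\eqref{eq:const}. With the planned idle cost, the competitive ratio of
$A$ is at most
\[
\max\bigl(K,\ L+2/c_1\bigr).
\]
In particular, it is at most~\eqref{eq:old}.
\end{theorem}
\begin{proof}
We use Lemma~\ref{lem:work} and $\kappa\geq1$, and then sum Lemma~\ref{lem:charge}
over all jobs, taking $y_j\leq Lv_j$ for those rejected by $O$. As the sets $I_j$ are
disjoint and $h\geq0$, we get
\begin{equation}\label{eq:sum}
\Ework{A}+\Vrej{A}\leq\sum_jy_j-\kappa\int h
\leq K\Ework{O}+L\Vrej{O}-2\beta T,
\end{equation}
where $T=\sum|I_j|$ is the total working time of $O$. Since
$\Esys{O}=\Eidle{O}+\beta T$, adding Lemma~\ref{lem:sleep} gives
\[
\cost(A)\leq4\Esleep{O}+2\Eidle{O}+K\Ework{O}+(L+2/c_1)\Vrej{O}.
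\]
The first claim follows because $K\geq\alpha^\alpha\geq4$. For the second,
$\kappa\leq1+\mu$ implies
\[
K\leq\alpha^\alpha(1+\mu)+2+\eta\qquad\text{and}\qquad
L+2/c_1\leq c_2^{\alpha-1}\alpha^2(1+\mu)+1+4/c_1.
\]
Both right sides are at most~\eqref{eq:old}.
\qed
\end{proof}

It remains to choose the parameters. Let $k:=\alpha^{(\alpha-2)/(\alpha-1)}\geq1$.
The first choice below is that of~\cite{CKM}. Recall that $\dmax$, and hence
$\theta$, depends on $c_1$.

\begin{corollary}\label{cor:param}
For $\alpha\geq2$ and the planned idle cost, the competitive ratio of $A$ is at most
\begin{enumerate}[(a)]
\item $\max(\alpha^\alpha+e\alpha/2,\ \theta+2)$ if $c_2=k$ and
$c_1=4/\bigl(1+\alpha(1+1/\alpha)^{\alpha-1}\bigr)$;
\item $\max(\alpha^\alpha,\ \theta+2)$ if $c_2=3k/4$ and $c_1=8/\alpha^\alpha$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $b=(\alpha+1)/k$. Then
$b^{\alpha-1}=\alpha(1+1/\alpha)^{\alpha-1}\leq\alpha^\alpha$ and
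$\mu=b^{\alpha-1}/\alpha^\alpha\leq1$. So $\kappa=1$ and $L=\alpha^\alpha$. Moreover,
$2/c_1\leq\alpha(1+1/\alpha)^\alpha/2\leq e\alpha/2$.

For (b), take $b=4$. Then $c_2b-1\geq2k$ and $k^\alpha\geq2^{\alpha-2}$, so again
$\mu\leq1$ and $\kappa=1$. Hence $L\leq\frac34\alpha^\alpha$, while
$2/c_1=\frac14\alpha^\alpha$. Finally, $4^{\alpha-1}\leq\alpha^\alpha$, since the two
sides agree at $\alpha=2$ and the right one has the larger logarithmic derivative.
\qed
\end{proof}

Part of the result survives for the uncorrected scheduler.

\begin{corollary}
With the elapsed idle cost, the bound of Theorem~\ref{thm:main} holds on all
instances whose job values are at least $c_1\gamma$. On arbitrary instances,
$\Ework{A}+\Vrej{A}\leq\max(K,L)\cost(O)$.
\end{corollary}
\begin{proof}
If all values are at least $c_1\gamma$, then~\eqref{eq:star} holds trivially.
Inequality~\eqref{eq:sum} does not use~\eqref{eq:star}.
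\qed
\end{proof}

\section{Conclusion \& Outlook}
Once the idle cost refers to the whole idle interval, the theorem of~\cite{CKM}
follows from one charge per pause and one charge per job. The argument rests on a
simple feature of \OA: a new job only raises the plan, and never beyond its own
speed. We have not treated processors with a maximum speed, which~\cite{CKM} also
considers. It would be interesting to see whether the same charges work on several
processors. Another question concerns the dependence on $\dmax$, which enters only in
Case~3 of Lemma~\ref{lem:charge}. As suggested in~\cite{CKM}, a scheduler that
remembers its rejections might avoid it.

\end{document}
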